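\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Capacity Bounds for Ergodic Control of Stochastic Nonlinear Systems:
Accounting for the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the channel capacity needed to make a discrete-time nonlinear stochastic
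system asymptotically ergodic with a given limiting state distribution. Garcia, Kawan
and Y\"uksel bounded this capacity from below by the average log-determinant of a block
of the Jacobian. We add a term that measures how much the next state reveals about the
noise. The new bound holds for cascades whose selected blocks are smooth, injective and
nonsingular, given an initial density and integrability and tightness conditions. It
allows discrete memoryless channels and non-additive control, and it is strictly
stronger whenever a selected block has its own non-constant additive noise. No cascade
structure is needed if the whole state is selected. We then show that the bound is exact
for fully actuated plants with additive Gaussian noise, at most linear growth and
Jacobian determinant bounded away from zero. For every target distribution with finite
mean, it equals the infimum of the rates per plant at which many copies of the plant,
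sharing one fixed-rate noiseless channel, can be made ergodic with average state
distribution arbitrarily close to the target. The noise need not be small.
\end{abstract}

\section{INTRODUCTION}

A controller that observes a plant through a communication channel spends capacity on
two tasks. It must undo the expansion of the dynamics, and it must undo the spreading
caused by the noise. The known capacity bounds for asymptotic ergodicity of nonlinear
systems \cite{split,gky,yuk16} measure the first task. This paper adds the second. The
system is
\begin{equation}\label{sys}
x_{t+1}=f(x_t,w_t,u_t),
\end{equation}
with state $x_t\in\R^N$, control $u_t$ in a Polish space $\sU$, and i.i.d.\ noise $w_t$
with law $\nu$ on a Polish space $\sW$.

The loop is closed over a discrete memoryless channel with finite alphabets, feedback,
and Shannon capacity $C$. At time $t$ the encoder chooses the channel input $q_t$ as a
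Borel function of $x_0,\dots,x_t$ and the earlier channel outputs. The controller
receives the output $q'_t$ and chooses $u_t$ as a function of $q'_0,\dots,q'_t$. These
functions form a \emph{policy}. The initial state, the system noise and the channel
noise are independent. A noiseless channel with $M$ symbols is the special case
$q'_t=q_t$, $C=\log M$.

Theorem~\ref{thm:conv} gives a nondecreasing sequence of lower bounds on $C$ for
cascades with smooth injective blocks. The bounds depend only on the system and the
limiting state distribution. Theorem~\ref{thm:exact} treats a class of fully actuated
plants with Gaussian noise. It shows that the $n$-th bound is within $O(1/n)$ of the
optimal rate per plant when many copies share a noiseless channel.
Theorem~\ref{thm:closed} shows that the first bound, which has a closed form, is already
nearly optimal if such a plant is strongly expanding and its log-determinant is
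Lipschitz.

\subsection{Notation}
We write $\N=\{0,1,\dots\}$ and $x_{[s;t]}=(x_s,\dots,x_t)$, which is empty if $t<s$.
The left shift on sequences is $\theta$. The maximum norm is $|\cdot|$ and the Euclidean
norm is $\|\cdot\|$. Logarithms are to base $2$, except for $\ln$. Mutual information is
$I$, and differential entropy is $h$, with $h=-\infty$ for a law without a density. For
laws on $\R^N$, $d(Q,Q')$ is the supremum of $|\int\varphi\,dQ-\int\varphi\,dQ'|$ over
all $1$-Lipschitz $\varphi:\R^N\to[0,1]$. This distance is convex, is at most $1$, and
metrizes weak convergence.

\subsection{Asymptotic Ergodicity}
\begin{definition}
A process with law $\mu$ on sequence space is \emph{asymptotically mean stationary}
(AMS) if there is a probability measure $\bar\mu$ such that
$\frac1T\sum_{t<T}\mu(\theta^{-t}A)\to\bar\mu(A)$ for all Borel sets $A$. It is
\emph{AMS ergodic} if the stationary measure $\bar\mu$ is ergodic. We call the law $Q$
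of one coordinate under $\bar\mu$ the \emph{limiting distribution}.
\end{definition}
By this definition, $\mu$ and $\bar\mu$ agree on shift-invariant sets. Almost sure
statements about time averages therefore pass from $\bar\mu$ to $\mu$.

\subsection{Problem Motivation}
Consider $x_{t+1}=f(x_t,w_t)+Bu_t$ over a noiseless channel. Let $J_p$ be the absolute
value of the principal minor of $D_xf$ belonging to a set $p$ of coordinates. Under
regularity assumptions, which include $\inf J_p>0$, the main theorem of \cite{split}
asserts that AMS ergodicity with limiting distribution $Q$ requires
\begin{equation}\label{old}
C\ \ge\ \lambda_p(Q):=\iint\log J_p(x,w)\,dQ(x)\,d\nu(w).
\end{equation}
The first example shows what \eqref{old} leaves out. The second shows that it needs a
structural hypothesis.

\begin{example}
Let $x_{t+1}=(\alpha+1)x_t+\sin x_t+w_t+u_t$, with $\alpha\ge1$ and standard normal
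noise. Let $Q$ be normal with variance $v>1$. The bound \eqref{old} is at most
$\log(\alpha+2)$ for every $v$. Yet as $v\downarrow1$, the controller has to cancel the
dynamics with unlimited precision. Our results give
\[
C\ \ge\ \int\log(\alpha+1+\cos x)\,dQ(x)+\frac12\log\frac{v}{v-1}.
\]
They also show that, when many copies share a channel, the optimal rate per plant
exceeds the right side by at most $5\alpha^{-2/3}$, for every $v$.
\end{example}

\begin{example}\label{ex:counter}
Let $x_{t+1}=Ax_t+w_t+u_t$ in $\R^2$, with standard normal noise and
\[
A=\begin{bmatrix}4&-7/2\\ 7/2&-3\end{bmatrix}.
\]
Both eigenvalues equal $1/2$. Put $u_t=0$ and draw $x_0$ from the stationary Gaussian
law. The state is then stationary and ergodic, and nothing has to be transmitted. The
hypotheses printed in \cite[Thm.~2]{split} hold, but \eqref{old} with $p=\{1\}$ would
give $C\ge2$. The volume estimate in that proof presupposes that the remaining
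coordinates are not driven by the selected ones. This is true in both examples of
\cite{split}, and the cascade structure used below includes that situation.
\end{example}

\section{Literature Review and Relation to Earlier Bounds}

For linear systems, the critical rate for stabilization is the sum of the logarithms of
the moduli of the unstable eigenvalues \cite{tm,ne}. The additional rate needed to hold
a noisy linear system at a given quadratic cost has been studied through entropy power
and sequential rate distortion theory \cite{ne,tsm,kh}. For deterministic nonlinear
systems, critical rates are described by topological feedback entropy \cite{nemm} and
invariance entropy \cite{ck}. On uniformly hyperbolic sets, Kawan \cite{chaos} bounded
the latter by the sum of the unstable Lyapunov exponents minus a fiber entropy.

For nonlinear stochastic systems, Y\"uksel \cite{yuk16} proved \eqref{old} for the full
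determinant under recurrence and entropy growth conditions. Kawan and Y\"uksel \cite{ky}
introduced stabilization entropy. With it, Garcia, Kawan and Y\"uksel \cite{gky} treated
arbitrary AMS ergodic closed loops over noiseless channels, and scalar ones over noisy
channels. Their later paper \cite{split}, which we improve, introduced the splitting. It
lists noisy channels in higher dimension, non-additive control and dependent noise as
open directions.

Two recent papers are closest to ours. Extending work of Touchette and Lloyd \cite{tl},
Leighton et al.\ \cite{passive} bound the information rate of a controller in steady
state by the entropy increase due to the uncontrolled dynamics. They show that this is
attained when the uncontrolled increments do not depend on the state. Our closed form
\eqref{L0} is the counterpart of their expression, and we do not claim it as a new
formula. Theorem~\ref{thm:conv} goes further in that it needs neither a steady state nor
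finite entropies, admits splittings, and continues to a sequence of bounds whose limit
Theorem~\ref{thm:exact} shows to be exact.

Atay, Chandrasekaran and Kostina \cite{ack} prove that, over a finite horizon, the least
expected length of variable-length codes for nonlinear control is within a logarithmic
term of a directed information. Per plant, such a term vanishes for many independent
copies, a regime that goes back to sequential rate distortion theory \cite{tsm}.
Theorem~\ref{thm:exact} concerns a fixed finite alphabet and an infinite horizon. Coding
failures then keep occurring, and the scheme has to recover from them even if the plant
is unstable.

The proofs adapt several known ideas. Lemma~\ref{lem:vol} is a weighted form of the
volume argument of \cite{gky,split}, in the spirit of the fluctuation identities of
\cite{su}. The code uses rejection sampling, as in channel simulation \cite{hjmr}, and a
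zooming quantizer \cite{bl,yuk10}. The $O(1/n)$ estimate is analogous to the Wyner--Ziv
bounds for sources with memory \cite{wz}.

\section{Results}

Split the state as $x=(x^1,\dots,x^k)$ with $x^i\in\R^{N_i}$. Split the noise as
$w=(w^1,\dots,w^k)$ into independent components with laws $\nu_i$, some of which may be
constant. We write $x^{<i}$ and $x^{\le i}$ for the corresponding initial blocks. System
\eqref{sys} is a \emph{cascade} if
\[
x^i_{t+1}=f^i(x_t^{\le i},w_t^{\le i},u_t),\qquad i=1,\dots,k.
\]
Every system is a cascade with $k=1$. Fix a nonempty set $p\subseteq\{1,\dots,k\}$ of
selected blocks, and put $J_i=|\det D_{x^i}f^i|$ and $J_p=\prod_{i\in p}J_i$. Given a
policy with limiting distribution $Q$, we assume the following.
\begin{itemize}
\item[(i)] The map $f$ is continuous.
\item[(ii)] The initial state has a density.
\item[(iii)] For $i\in p$, the map $f^i$ is $C^1$ and injective in $x^i$ when its other
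arguments are fixed, and $J_i>0$ everywhere.
\item[(iv)] Either (a) $J_p$ does not depend on $u$ and the negative part of $\log J_p$
is $Q\times\nu$-integrable, or (b) $J_p$ is continuous and $\inf J_p>0$.
\item[(v)] Almost surely, the measures $\frac1T\sum_{t<T}\delta_{u_t}$, $T\ge1$, form a
tight family.
\end{itemize}
Assumption (v) is automatic if $\sU$ is compact or if the control is additive
(Remark~\ref{rem:contains}).

\begin{definition}
A \emph{$Q$-loop} is a stationary process $(X_t,U_t,W_t)_{t\in\N}$ such that, for every
$t$, $X_t$ has law $Q$, $X_{t+1}=f(X_t,W_t,U_t)$, and $W_t$ has law $\nu$ and is
independent of $(X_{[0;t]},U_{[0;t]},W_{[0;t-1]})$. For $n\in\N$ put
\begin{align}
\sI^i_n&=I\bigl(W^i_n;X^i_{n+1}\,\big|\,X_n^{<i},W_n^{<i},U_{[1;n]}\bigr),\nonumber\\
\Lambda^p_n(Q)&=\inf_{Q\text{-loops}}
\Bigl\{\E\log J_p(X_0,W_0,U_0)+\sum_{i\in p}\sI^i_n\Bigr\},\label{Ln}
\end{align}
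with $\inf\emptyset=\infty$, and let $\Lambda^p(Q)=\sup_n\Lambda^p_n(Q)$. For $k=1$ we
omit the indices $i$ and $p$.
\end{definition}

The variable $W^i_n$ is independent of the conditioning variables. Hence
\begin{equation}\label{Y}
\sI^i_n=I(W_n^i;Y^i),\qquad Y^i=(X^i_{n+1},X_n^{<i},W_n^{<i},U_{[1;n]}).
\end{equation}
By stationarity, $\sI^i_n$ is therefore nondecreasing in $n$. Since the law of $W^i_n$
is fixed, $\sI^i_n$ is convex in the law of the loop. Thus \eqref{Ln} is a convex
minimization problem.

\begin{theorem}\label{thm:conv}
Let a cascade be controlled over a discrete memoryless channel with feedback and
capacity $C$. Suppose that a policy makes the state AMS ergodic with limiting
distribution $Q$, and that (i)--(v) hold. Then
\[
C\ \ge\ \Lambda^p(Q).
\]
\end{theorem}

For additive noise, the level $n=0$ can be made explicit. For laws $Q,\nu$ on the same
Euclidean space, let $\sN(Q,\nu)$ be the infimum of $I(W;Z+W)$ over independent $Z$ and
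$W$ such that $W$ has law $\nu$ and $Z+W$ has law $Q$.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:conv}, assume (iv)(a), and suppose that
$f^i=g^i(x^{\le i},w^{<i},u)+w^i$ for $i\in p$, where $w^i=0$ is allowed. Let $Q^i$ be
the $i$-th marginal of $Q$. Then
\begin{equation}\label{explicit}
C\ \ge\ \lambda_p(Q)+\sum_{i\in p}\sN(Q^i,\nu_i).
\end{equation}
The $i$-th summand is strictly positive unless $\nu_i$ is a point mass. If $h(Q^i)$ and
$h(\nu_i)$ are finite, it is at least
$-\frac{N_i}{2}\log\bigl(1-2^{2(h(\nu_i)-h(Q^i))/N_i}\bigr)$.
\end{corollary}

\begin{remark}\label{rem:contains}
In the setting of \cite{split}, suppose that the unselected coordinates are not driven
by the selected ones. Take the former as $x^1$, the latter as $x^2$, and $w^1=w$. Then
(ii), (iii) and (iv)(a) hold.

There $f$ is only Borel in $w$. However, a Borel map from $\sW$ to a second countable
space, here $w\mapsto f(\cdot,w)\in C(\R^N,\R^N)$, is continuous for a finer Polish
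topology with the same Borel sets \cite[Thm.~13.11]{kechris}. This gives (i). For (v),
regard $Bu_t=x_{t+1}-f(x_t,w_t)$ as the control. Its empirical measures are tight
because those of $x_t$ and $w_t$ converge.

Since $\Lambda^p\ge\lambda_p$, Theorem~\ref{thm:conv} contains \eqref{old} for these
splittings. It needs no bounds on the initial densities and no uniform lower bound on
$J_p$. By Corollary~\ref{cor}, equality in \eqref{old} is impossible when a selected
block has its own non-constant additive noise.
\end{remark}

\begin{remark}
The proof allows blocks outside $p$ to take values in any Polish space. Of (ii) it uses
only that $x_0^i$ has a conditional density given $x_0^{<i}$ for $i\in p$. A dependent
noise process $(v_t)$, independent of all other randomness, can thus be included as a
first block $x^1_t=\theta^tv$, provided that it is AMS ergodic jointly with the state.
\end{remark}

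\begin{remark}\label{rem:attained}
A single plant can attain \eqref{explicit} over a noiseless channel of any size $M$. Let
$\nu$ be normal with variance $\sigma^2$, let $Q$ be the convolution of $\nu$ with the
uniform law on $[0,1]$, and let $F_Q$ be its distribution function. Consider
\[
x_{t+1}=MF_Q(x_t)+w_t+u_t,\qquad u_t=-\lfloor MF_Q(x_t)\rfloor,\qquad x_0\sim Q.
\]
The fractional part of $MF_Q(x_t)$ is uniform. So the state is a stationary Markov chain
with a positive transition density, and it is ergodic. Here $\lambda(Q)=\log M-h(Q)$ and
$\sN(Q,\nu)=h(Q)$. Thus \eqref{explicit} is an equality, while the integral in
\eqref{old} falls short of $C$ by at least $\frac12\log(2\pi e\sigma^2)$.
\end{remark}

We turn to achievability. Take $k=1$ and consider
\begin{equation}\label{add}
x_{t+1}=g(x_t)+w_t+u_t,\qquad u_t\in\R^N,
\end{equation}
under the following assumption.
\begin{itemize}
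\item[(vi)] The map $g$ is $C^1$ and injective, $J=|\det Dg|$ is bounded away from zero,
and $|g(x)|\le a(|x|+1)$ for some $a$. The noise is a centered nondegenerate Gaussian
vector, and the initial state has a density.
\end{itemize}
An \emph{array} consists of finitely many copies of \eqref{add}, with independent noises
and initial states, one encoder, one controller and one noiseless channel. It is itself
a system of the form considered in \cite{split}.

\begin{definition}
A rate $R$ is \emph{achievable} for $Q$ if, for every $\varepsilon>0$, there are an
array with channel capacity at most $R$ per plant and a deterministic policy with two
properties: the joint state is AMS ergodic, and the average $\bar Q$ of the limiting
distributions of the plants satisfies $d(\bar Q,Q)\le\varepsilon$. Let $C^*(Q)$ be the
infimum of the achievable rates.
\end{definition}

For \eqref{add}, a $Q$-loop exists exactly when $Q=Q^-*\nu$ for some law $Q^-$. Indeed,
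in any loop $Q^-$ is the law of $g(X_0)+U_0$. Conversely, take i.i.d.\ $Z_t\sim Q^-$ and
independent i.i.d.\ $W_t\sim\nu$, for $t\ge-1$. Then
\begin{equation}\label{iid}
X_t=Z_{t-1}+W_{t-1},\qquad U_t=Z_t-g(X_t)
\end{equation}
defines a loop. The law $Q^-$ is unique, because the characteristic function of $\nu$
has no zeros. If $Q$ also has a finite mean, then $h(Q)$ is finite and
\begin{equation}\label{L0}
\Lambda_0(Q)=\int\log J\,dQ+h(Q)-h(Q^-).
\end{equation}

\begin{theorem}\label{thm:exact}
Assume (vi), and let $Q$ be any law with $\int|x|\,dQ<\infty$. Then
\[
C^*(Q)=\Lambda(Q).
\]
Both sides are infinite unless $Q=Q^-*\nu$ for some $Q^-$. If $Q$ has this form, then
for every $n\ge1$,
\[
\Lambda_n(Q)\ \le\ C^*(Q)\ \le\ \Lambda_n(Q)+\frac{h(Q)-h(\nu)}{n}.
\]
\end{theorem}

\begin{theorem}\label{thm:closed}
Assume (vi), with noise covariance $\sigma^2$ times the identity. Suppose that
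$\|g(x)-g(y)\|\ge\alpha\|x-y\|$ for some $\alpha\ge1$, and that $\log J$ is Lipschitz
for $\|\cdot\|$ with constant $c_g$. Then every $Q$ with finite mean satisfies
\[
\Lambda_0(Q)\ \le\ C^*(Q)\ \le\
\Lambda_0(Q)+\bigl(3N+c_g\sigma\sqrt N\bigr)\alpha^{-2/3}.
\]
\end{theorem}

\section{Proofs}

For Theorem~\ref{thm:conv} we construct an event that is likely in closed loop but
exponentially unlikely under every fixed control sequence. Subsections A and B supply
these two properties, under the hypotheses of that theorem.

We use the following fact. Every Polish space carries a countable family $\mathcal D$ of
bounded continuous functions such that, for any finite measure, each bounded Borel
function is the a.e.\ limit of a uniformly bounded sequence in $\mathcal D$. One may
take a countable dense set of continuous functions on a metrizable compactification.

\subsection{Time Averages}
Let $\mathcal F_t$ be generated by $x_{[0;t]}$, $u_{[0;t]}$ and $w_{[0;t-1]}$. The noise
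$w_t$ is independent of $\mathcal F_t$.

\begin{lemma}\label{lem:lln}
For every Borel function $\varphi:\R^N\times\sW\to[0,\infty)$, almost surely
\[
\frac1T\sum_{t<T}\varphi(x_t,w_t)\to\int\varphi\,d(Q\times\nu)\in[0,\infty].
\]
\end{lemma}

\begin{proof}
Put $\bar\varphi(x)=\int\varphi(x,w)\,d\nu(w)$. Consider the event that
$\frac1T\sum_{t=t_0}^{T-1}\bar\varphi(x_t)\to\int\bar\varphi\,dQ$ for some $t_0$. It is
shift-invariant, so it is almost sure by the ergodic theorem. If $\varphi$ is bounded,
then $\varphi(x_t,w_t)-\bar\varphi(x_t)$ are bounded martingale differences, and the
claim follows. Truncation gives the required lower limit for general $\varphi$.

It remains to bound the upper limit when $\varphi$ is integrable. The event
\[
\sum_{t\ge1}\int\min\{\varphi(x_t,w)/t,\,1\}^2\,d\nu(w)<\infty
\]
is shift-invariant. It has $\bar\mu$-measure one, because
$\sum_{t\ge1}\min\{s/t,1\}^2\le2s$ for $s\ge0$. It is therefore almost sure. Put
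$\varphi_t=\min\{\varphi(x_t,w_t),t\}$. By the conditional Borel--Cantelli lemma,
$\varphi_t=\varphi(x_t,w_t)$ for all large $t$. The martingale
$\sum_t(\varphi_t-\E[\varphi_t|\mathcal F_t])/t$ has summable conditional variances, so
it converges. Kronecker's lemma and $\E[\varphi_t|\mathcal F_t]\le\bar\varphi(x_t)$
finish the proof.
\end{proof}

\begin{lemma}\label{lem:loop}
Let $\Pi_T=\frac1T\sum_{t<T}\delta_{\theta^t(x,u,w)}$, a random measure on
$(\R^N\times\sU\times\sW)^\N$. Almost surely, $(\Pi_T)$ is tight and each of its weak
limit points is the law of a $Q$-loop.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lln}, the empirical measures of $(x_t,w_t)$ converge weakly to
$Q\times\nu$ almost surely. Together with (v), this makes every coordinate marginal of
$(\Pi_T)$ tight, so $(\Pi_T)$ is tight. A limit point is shift-invariant and has state
marginal $Q$. By (i), the solutions of \eqref{sys} form a closed set, and the limit
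point is carried by this set.

For independence, fix $s\in\N$ and functions $\chi,\chi'$ from the countable families on
the appropriate spaces. The variables
\[
\chi(x_{[t;t+s]},u_{[t;t+s]},w_{[t;t+s-1]})\Bigl(\chi'(w_{t+s})-\int\chi'\,d\nu\Bigr),
\qquad t\in\N,
\]
are bounded martingale differences. Their averages tend to zero almost surely,
simultaneously for all $s,\chi,\chi'$. Hence, under every limit point, $W_s$ is
independent of $(X_{[0;s]},U_{[0;s]},W_{[0;s-1]})$.
\end{proof}

\subsection{A Weighted Volume Inequality}
Fix $n$. In analogy with \eqref{Y}, put
$y^i_t=(x^i_{t+1},x_t^{<i},w_t^{<i},u_{[t-n+1;t]})$ for $t\ge n$. A \emph{weight} for
block $i$ is a function
\[
\beta(w,y)=\frac{2^{\chi(w,y)}}{\int2^{\chi(w',y)}\,d\nu_i(w')},\qquad\chi\in\mathcal D.
\]
There are countably many weights. For each of them, $\log\beta$ is bounded and
continuous, and $\int\beta(w,y)\,d\nu_i(w)=1$ for all $y$. If $W$ has law $\nu_i$, then
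\begin{equation}\label{dv}
I(W;Y)=\sup_\beta\E\log\beta(W,Y).
\end{equation}
Indeed, by the Donsker--Varadhan formula \cite[Lem.~1.4.3]{de}, $I(W;Y)$ is the supremum
of
\[
\E\chi(W,Y)-\log\int2^\chi\,d(\nu_i\times\PP_Y)
\]
over bounded Borel $\chi$, and hence over $\chi\in\mathcal D$. By Jensen's inequality
this expression is at most $\E\log\beta(W,Y)$. The choice $\chi=\log\beta$ gives the
opposite inequality in \eqref{dv}.

For a family $(\beta^i)_{i\in p}$ of weights, define
\[
S_T=\sum_{t=0}^{T-1}\log J_p(x_t,w_t,u_t)
+\sum_{t=n}^{T-1}\sum_{i\in p}\log\beta^i(w^i_t,y^i_t).
\]
Let $\pi_i(x_0)$ be the conditional density of $x^i_0$ given $x_0^{<i}$, which is almost
surely positive. Put $\pi_p=\prod_{i\in p}\pi_i$ and $x^p=(x^i)_{i\in p}$.

\begin{lemma}\label{lem:vol}
If the cascade is driven by any fixed control sequence, then
\[
\E\Bigl[\frac{2^{S_T}\,\one\{|x^p_T|\le T\}}{\pi_p(x_0)}\Bigr]\le(2T)^N.
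\]
\end{lemma}

\begin{proof}
The variable in brackets equals $\prod_{i\in p}Z_i$, where
\[
Z_i=\frac{\one\{|x_T^i|\le T\}}{\pi_i(x_0)}\prod_{t=0}^{T-1}J_i(x_t,w_t,u_t)
\prod_{t=n}^{T-1}\beta^i(w^i_t,y^i_t).
\]
Let $\mathcal G_i$ be generated by $x_0^{\le i}$ and all $w_t^{\le i}$, $t\in\N$. Since
the controls are fixed and the system is a cascade, $Z_i$ is $\mathcal G_i$-measurable.
It therefore suffices to prove $\E[Z_i|\mathcal G_{i-1}]\le(2T)^{N_i}$.

Condition on $\mathcal G_{i-1}$. The earlier blocks are then known for all times, and
$x^i_{t+1}=\varphi_t(x^i_t,w^i_t)$ with $\varphi_t(\cdot,w)$ injective and $C^1$. The
$w^i_t$ are still i.i.d.\ and independent of $x^i_0$. The weight at time $t$ has the
form $\beta_t(w^i_t,x^i_{t+1})$, where we put $\beta_t=1$ for $t<n$. For Borel
$\psi\ge0$ on $\R^{N_i}$ define
\[
(\mathcal L_t\psi)(\xi)=\int|\det D_\xi\varphi_t(\xi,w)|\,
\beta_t(w,\varphi_t(\xi,w))\,\psi(\varphi_t(\xi,w))\,d\nu_i(w).
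\]
Tonelli's theorem and the substitution $\xi'=\varphi_t(\xi,w)$ give
\[
\int\mathcal L_t\psi\,d\xi\le\iint\beta_t(w,\xi')\psi(\xi')\,d\nu_i(w)\,d\xi'
=\int\psi\,d\xi'.
\]
The factor $1/\pi_i$ cancels the conditional density of $x^i_0$. Hence
\[
\E[Z_i|\mathcal G_{i-1}]\le
\int\mathcal L_0\cdots\mathcal L_{T-1}\one_{[-T,T]^{N_i}}\,d\xi\le(2T)^{N_i}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem \ref{thm:conv} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fix $n$. Enumerate the families of weights, and let $S_T^{(j)}$ correspond to the $j$-th
family. We claim that in closed loop, almost surely,
\begin{equation}\label{claim}
\liminf_{T\to\infty}\frac1T\max_{j\le T}S_T^{(j)}\ge\Lambda^p_n(Q).
\end{equation}
Take a subsequence realizing the lower limit. By Lemma~\ref{lem:loop} we may assume
that, along it, $\Pi_T$ converges to the law of a $Q$-loop. The averages of $\log J_p$
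have lower limit at least $\E\log J_p(X_0,W_0,U_0)$. This follows from
Lemma~\ref{lem:lln} under (iv)(a), and from weak convergence under (iv)(b). For fixed
$j$, the averages of $\log\beta^i$ converge to $\E\log\beta^i(W^i_n,Y^i)$. Taking the
supremum over $j$ and using \eqref{Y} and \eqref{dv} proves \eqref{claim}.

Let $\zeta=(x_0,w_0,w_1,\dots)$ and $\kappa<\Lambda^p_n(Q)$. The conditions
\[
\max_{j\le T}S^{(j)}_T\ge\kappa T,\qquad |x^p_T|\le T,\qquad 0<\pi_p(x_0)\le T
\]
define a Borel set $A_T$ of pairs $(\zeta,u_{[0;T-1]})$. For each $r$, the Ces\`aro
means of $\PP(|x^p_t|>r)$ tend to $Q(|x^p|>r)$, so $\liminf_T\PP(|x^p_T|>T)=0$. With
\eqref{claim}, this shows that $\PP(A_T)\to1$ along a subsequence.

Let $\PP'$ be the product of the closed-loop laws of $\zeta$ and $u_{[0;T-1]}$.
Lemma~\ref{lem:vol}, Markov's inequality and a union bound over $j$ give
\[
\PP'(A_T)\le T^2(2T)^N2^{-\kappa T}.
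\]
The channel is memoryless, and $q_t$ is a function of $\zeta$ and $q'_{[0;t-1]}$. So
$I(\zeta;q'_t|q'_{[0;t-1]})\le I(q_t;q'_t)\le C$. By the chain rule and data processing,
\[
TC\ \ge\ I(\zeta;u_{[0;T-1]})\ \ge\ \PP(A_T)\log\frac1{\PP'(A_T)}-1.
\]
Dividing by $T$ and passing to the limit along the subsequence yields $C\ge\kappa$.
Since $\kappa$ and $n$ were arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In a loop, $X^i_1-W^i_0$ is independent of $W^i_0$. By \eqref{Y},
$\sI^i_0\ge I(W^i_0;X^i_1)\ge\sN(Q^i,\nu_i)$, which gives \eqref{explicit}.

Now let $X=Z+W$ be as in the definition of $\sN(Q^i,\nu_i)$, and denote characteristic
functions by hats. The mean of $\exp(\sqrt{-1}\,\omega\cdot(X-W))$ is $\hat Z(\omega)$
under the joint law of $(X,W)$. Under the product of the marginals it is
$\hat Z(\omega)|\hat\nu_i(\omega)|^2$. Since $|\hat Z|\ge|\hat Q^i|$, Pinsker's
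inequality gives
\[
I(W;X)\ge\tfrac12(\log e)\,|\hat Q^i(\omega)|^2\bigl(1-|\hat\nu_i(\omega)|^2\bigr)^2 .
\]
If $\nu_i$ is not a point mass, there are arbitrarily small $\omega$ with
$|\hat\nu_i(\omega)|<1$. For one of them the right side is positive, and it does not
depend on $Z$.

If the two entropies are finite, then $I(W;X)=h(Q^i)-h(Z)$. The last assertion follows
from the entropy power inequality
$2^{2h(Z)/N_i}+2^{2h(\nu_i)/N_i}\le2^{2h(Q^i)/N_i}$.
\end{proof}

\subsection{A Fixed-Rate Scheme}

\begin{lemma}\label{lem:code}
Assume (vi), and let $Q$ have a finite mean. For a $Q$-loop put
$r_s=I(X_s;U_s|U_{[1;s-1]})$. Then $C^*(Q)\le\frac1m\sum_{s=1}^mr_s$ for every $m\ge1$.
\end{lemma}

The scheme divides the plants into groups, each of which imitates the loop with a code
that rarely fails. Recovery from a failure may need a much higher rate than the code.
Many groups therefore share one recovery link, which serves first the failed group that
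is closest to recovery.

\begin{proof}
Assume that $r_1,\dots,r_m$ are finite, and enlarge $a$ in (vi) to an integer $a\ge2$.
Fix $\varepsilon>0$ and an integer $G\ge1$. A \emph{group} consists of $L$ plants, and
$g$ acts on its state in $\R^{NL}$ plant by plant. All terms $o(1)$ refer to
$L\to\infty$ with $m,\varepsilon,G$ fixed.

\medskip\noindent\textbf{Step 1: the ideal process.}
Let $K_s$ be the conditional law of $U_s$ given $(X_s,U_{[1;s-1]})$, and let $\bar K_s$
be its conditional law given $U_{[1;s-1]}$. As $r_s<\infty$, we may modify $K_s$ on a
null set so that it has a jointly measurable density $\varphi_s$ with respect to
$\bar K_s$. In the loop, $\log\varphi_s$ is integrable with mean $r_s$.

Start a plant at $x_1=Z+w_0$ with $Z\sim Q^-$, and draw its controls from
$K_1,\dots,K_m$. By induction, $(x_s,u_{[1;s]})$ has the law of $(X_s,U_{[1;s]})$, and
$x_{m+1}\sim Q$. So this block of $m$ steps can be repeated, each time disregarding the
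controls of earlier blocks. The ideal process of a group consists of $L$ independent
copies of $b$ such blocks, where $b$ is chosen below.

\medskip\noindent\textbf{Step 2: simulation with finitely many symbols.}
Consider step $s$ of a block, given the history. Write $K$, $\bar K$ and $\varphi$ for
the products of $K_s$, $\bar K_s$ and $\varphi_s$ over the group. Put
\[
\Theta=2^{L(r_s+\varepsilon)},\qquad M_s=\lceil2^{L(r_s+2\varepsilon)}\rceil.
\]
From fresh shared random seeds, encoder and controller generate $M_s$ independent
candidates with law $\bar K$. This is possible because $\bar K$ depends only on past
controls. Using further seeds, the encoder accepts each candidate $u$ with probability
$\min\{\varphi(u)/\Theta,1\}$. It sends the first accepted index, or the index $1$ if
there is none.

Each trial succeeds with probability at most $1/\Theta$. The law of the selected control
therefore dominates
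\[
\sum_{i<M_s}(1-1/\Theta)^i\,\frac{\min\{\varphi,\Theta\}}{\Theta}\,\bar K
\ \ge\ (1-e^{-M_s/\Theta})\,\one\{\varphi\le\Theta\}\,K.
\]
Its total variation distance from $K$ is thus at most
$e^{-M_s/\Theta}+K(\varphi>\Theta)$. Coupling step by step, we make the coded and ideal
processes agree except with probability at most $b\delta_L$, where
\[
\delta_L=\sum_{s=1}^m\Bigl[\exp(-2^{L\varepsilon})
+\PP\Bigl(\sum_{l=1}^L\iota_{s,l}>L(r_s+\varepsilon)\Bigr)\Bigr]
\]
and $\iota_{s,1},\iota_{s,2},\dots$ are independent copies of $\log\varphi_s$.

Spitzer's theorem \cite{spitzer} states that integrable i.i.d.\ variables $\iota_l$ with
mean $r$ satisfy
$\sum_LL^{-1}\PP(|\sum_{l\le L}\iota_l-Lr|>L\varepsilon)<\infty$. Hence
$\sum_L\delta_L/L<\infty$, and $\delta_L\log L\to0$ along a subsequence. We restrict $L$
to this subsequence and choose $b$ so that
\[
b/\log L\to\infty,\qquad b\delta_L\to0,\qquad b=O(\log^2L).
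\]
Put $\tau=bm+1$, $\Delta=L^2$ and $\Gamma=4a^\tau$. For large $L$ we have
$\Gamma\ge L^3$.

\medskip\noindent\textbf{Step 3: a deterministic code.}
Call a run \emph{successful} if $u_1,\dots,u_{\tau-1}$ and $x_\tau$ have norm at most
$\Delta$, and the empirical distribution of the plant states at times $1,\dots,\tau-1$
is within $\varepsilon$ of $Q$.

The variables $X_0$, $Z$ and $U_0=X_1-g(X_0)-W_0$ are integrable. In the ideal process,
the norm conditions and $|Z|\le\Delta$ therefore fail with probability
$O(\tau L/\Delta)=o(1)$. At each time the $L$ states are i.i.d.\ with law $Q$, so the
expected distance of their empirical distribution from $Q$ is $o(1)$. By convexity of
$d$, the condition on the empirical distribution also fails with probability $o(1)$.

By Step 2 the same holds for the coded process. We can thus fix all seeds and a value
$Z=z^*$ with $|z^*|\le\Delta$ so that the resulting deterministic code, started at
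$x_1=z^*+w_0$, succeeds with probability $1-o(1)$.

If $|z-z^*|\le1/L$, then $\|z-z^*\|\le\sqrt{N/L}$. The Gaussian laws of $z+w_0$ and
$z^*+w_0$ are then $o(1)$ apart in total variation. So the code succeeds with probability
$1-o(1)$, uniformly over such $z$. Finally, let the controller apply $0$ in place of any
decoded control of norm greater than $\Delta$. This does not alter successful runs.

\medskip\noindent\textbf{Step 4: recovery.}
A \emph{cluster} consists of $G$ groups and operates in periods of length $\tau$, with
phases $0,\dots,\tau-1$. Each group has an integer counter $j\ge1$, initially $1$, known
at both ends of the channel. The \emph{level} of a vector $x$ is
\[
\ell(x)=\min\{i\in\N:|x|\le\Delta\Gamma^i\}.
\]
For a group with state $x$ at phase $0$, write $\ell=\ell(x)$, and put
\[
V=0\ \text{ if }\ell=0,\qquad V=j+3(\ell-j)^+\ \text{ if }\ell\ge1.
\]
Among the groups with $V>0$, one with the smallest $V$ is \emph{served}, with ties broken
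by index.

To \emph{steer with accuracy $\eta$} means that the encoder sends a quantized value
$\hat g$ with $|\hat g-g(x)|\le\eta$, and the controller applies $u_0=z^*-\hat g$. Then
$z:=g(x)+u_0$ satisfies $|z-z^*|\le\eta$. At phase $0$ the encoder announces which of
the following rules applies to each group. Unspecified controls are zero, and primes
denote values at the start of the next period.
\begin{itemize}
\item[(a)] $\ell=0$: steer with accuracy $1/L$, run the code, and set $j'=1$.
\item[(b)] Served, $\ell=j=1$: steer with accuracy $\Delta/\Gamma\le1/L$, run the code,
and set $j'=1$.
\item[(c)] Served, $\ell\le j$, $j\ge2$: steer with accuracy $\Delta\Gamma^{j-2}$ and
set $j'=j-1$.
\item[(d)] Served, $\ell>j$: set $j'=j+2$.
\item[(e)] Not served, $\ell\ge1$: set $j'=j$.
\end{itemize}
We have $|g(x)|\le2a\Delta\Gamma^\ell$. Rule (a) therefore needs $2aL^3$ quantizer levels
per coordinate. Rules (b) and (c) need $2a\Gamma^2$ levels per coordinate, and at most
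one group uses them. So each phase has a fixed alphabet, and the logarithms of the
alphabet sizes sum over a period to at most
\begin{equation}\label{bits}
G\log5+GNL\log(2aL^3)+NL\log(2a\Gamma^2)+Gb\sum_{s=1}^m\log M_s .
\end{equation}

\medskip\noindent\textbf{Step 5: a drift inequality.}
For one group and one period, let $\Sigma=\sum_{t<\tau}(a+|w_t|)$ and
$\xi=\ell(\Sigma)$. Since $\xi\le\Sigma/\Delta$, we have
$\E\xi=O(\tau L/\Delta)=o(1)$. The growth bound in (vi) gives
\[
|x'|\le\frac{\Gamma}{4a}\Bigl(|z|+\sum_{t=1}^{\tau-1}|u_t|+\Delta\Gamma^\xi\Bigr).
\]
We apply this to each rule.
\begin{itemize}
\item Under (a) and (b), $|z|+\sum_{t\ge1}|u_t|\le(\tau+1)\Delta\le\Gamma\Delta$, so
$\ell'\le2+\xi$. Moreover $\ell'=0$ after a successful run. Hence the conditional mean
of $\ell'$ is $o(1)$, uniformly in the starting state. Also $V'\le3\ell'$.
\item Under (c), $|z|\le2\Delta\Gamma^{j-2}$, so $\ell'\le j-1+\xi$ and
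$V'\le V-1+3\xi$.
\item Under (d) and (e), $|z|\le2a\Delta\Gamma^\ell$, so $\ell'\le\ell+1+\xi$. This gives
$V'\le V-1+3\xi$ under (d), and $V'\le V+3+3\xi$ under (e).
\end{itemize}
Thus, up to nonnegative errors with conditional mean $o(1)$, a zero value of $V$ stays
zero, the served value drops by at least $1$, and any other value grows by at most $3$.

Let $V_1,\dots,V_G$ be the values in the cluster, and define
\[
\Phi=\min_\pi\sum_{i=1}^G4^{\pi(i)}V_i,
\]
where $\pi$ ranges over the bijections from $\{1,\dots,G\}$ to $\{0,\dots,G-1\}$. The
minimum is attained by giving larger weights to smaller values. If $\Phi>0$, we can
therefore choose a minimizer in which the served group has some weight $4^s$ and the
other groups with $V>0$ have the weights $1,4,\dots,4^{s-1}$. Use the same $\pi$ to bound
$\Phi'$. Since $-4^s+3(1+4+\dots+4^{s-1})=-1$ and $G$ is fixed, we obtain
\begin{equation}\label{drift}
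\E[\Phi'\mid\text{states and counters}]\le\Phi-\one\{\Phi>0\}+\eta_L,
\qquad\eta_L=o(1).
\end{equation}

\medskip\noindent\textbf{Step 6: ergodicity.}
The states and counters of a cluster at phase $0$ form a time-homogeneous Markov chain.
On $\{\Phi=0\}$ all groups follow rule (a). The state at phase $1$ is then Gaussian with
mean in a fixed compact set, so its density is bounded below by a fixed positive
function. The rest of the period depends only on this state and on fresh noise. Hence the
transition laws from $\{\Phi=0\}$ dominate a common measure. That measure charges
$\{\Phi=0\}$, because success has positive probability.

We use Foster's criterion in the following form \cite[Thms.~11.3.4 and 13.3.3]{mt}.
Suppose that a set has the minorization property just described. Suppose also that a
finite nonnegative function vanishes on it, has bounded drift on it, and has drift at most
a negative constant outside it. Then the chain has an invariant law and converges to it in
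total variation from every initial law. By \eqref{drift}, this applies for large $L$.

Summing \eqref{drift} over many periods from a fixed starting point shows that the
invariant law gives $\{\Phi>0\}$ mass at most $\eta_L$. In a stationary period, all groups
therefore run the code successfully with probability $1-o(1)$. By convexity of $d$, the
state distribution averaged over plants and phases is within $\varepsilon+o(1)$ of $Q$.

\medskip\noindent\textbf{Step 7: one alphabet.}
Take $\tau$ independent clusters and start them at times $0,\dots,\tau-1$, with zero
controls before the start. At any time, each phase is occupied by at most one cluster. So
the product of the $\tau$ phase alphabets serves as the channel alphabet at all times.
There are $\tau GL$ plants. By \eqref{bits} and $\tau/\log L\to\infty$, the capacity per
plant is at most
\[
\frac1m\sum_{s=1}^mr_s+2\varepsilon+\frac{2N\log a}{G}+o(1).
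\]

By Step 6, the law of the path of each cluster, shifted by $i\tau$, converges in total
variation as $i\to\infty$ to a law that is invariant and mixing under $\theta^\tau$. The
product $\mu_\infty$ of these limits is again mixing. The joint state is therefore AMS
with $\bar\mu=\frac1\tau\sum_{t<\tau}\mu_\infty\circ\theta^{-t}$. A shift-invariant set
has the same measure under $\bar\mu$ and $\mu_\infty$, and this measure is $0$ or $1$.
So $\bar\mu$ is ergodic. Its average plant marginal is within $\varepsilon+o(1)$ of $Q$.
As $\varepsilon$ and $G$ were arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
\textbf{Lower bound.}
Let $R$ be achievable and fix $n$. An array of $L$ plants is a cascade with the plants as
blocks, and it satisfies (i)--(v) with all blocks selected. If its capacity is at most
$LR$, then Theorem~\ref{thm:conv} provides, for any $\eta>0$, a loop of the array whose
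value in \eqref{Ln} is at most $L(R+\eta)$.

Each component $(X^i,U^i,W^i)$ is a loop of the single plant. By \eqref{Y},
$\sI^i_n\ge I(W^i_n;X^i_{n+1}|U^i_{[1;n]})$. The uniform mixture of the component laws is
a $\bar Q$-loop, and by convexity its value is at most $R+\eta$.

We thus obtain loops of the single plant whose state marginals converge weakly to $Q$ and
whose values have upper limit at most $R$. Their laws are tight, because
$U_t=X_{t+1}-g(X_t)-W_t$. Any weak limit point is a $Q$-loop. The value is lower
semicontinuous, by \eqref{dv} and because $\log J$ is continuous and bounded below. Hence
$\Lambda_n(Q)\le R$, and so $\Lambda(Q)\le C^*(Q)$. In particular, both are infinite if
there is no $Q$-loop.

\medskip\noindent\textbf{Upper bound.}
Let $n\ge1$, and take a $Q$-loop with finite value $\lambda+\sI_n$, where
$\lambda=\int\log J\,dQ$. The entropies $H_s=h(X_s|U_{[1;s-1]})$ lie between $h(\nu)$ and
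$H_1=h(Q)$, so they are finite. For $1\le s\le n$ we have $\sI_s\le\sI_n<\infty$, and
\[
H_{s+1}-\sI_s=h(X_{s+1}|W_s,U_{[1;s]})=h(g(X_s)|U_{[1;s]})=h(X_s|U_{[1;s]})+\lambda .
\]
The second equality uses the independence of $W_s$ from $(X_s,U_{[1;s]})$. The third is
the change of variables for $g$, which is a diffeomorphism onto its image. Consequently
$r_s=H_s-H_{s+1}+\lambda+\sI_s$, and
\[
\sum_{s=1}^nr_s\le n(\lambda+\sI_n)+h(Q)-h(\nu).
\]
Apply Lemma~\ref{lem:code} and take the infimum over loops. This gives
$C^*(Q)\le\Lambda_n(Q)+(h(Q)-h(\nu))/n$. Letting $n\to\infty$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:closed}}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:exact}. For the upper bound assume
$\Lambda_0(Q)<\infty$, so that $Q^-$ exists and has a density. The image of $g$ is open
and closed, so $g$ is a diffeomorphism of $\R^N$.

We estimate $\sum r_s$ for the loop \eqref{iid}. Let $\rho=\sigma\alpha^{1/3}$, and let
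$\Xi_t$ be i.i.d.\ standard normal vectors independent of all $Z_t$ and $W_t$. Put
\[
Y_t=Z_t+\rho\Xi_t,\qquad\tilde X_t=g^{-1}\bigl(g(X_t)+\rho\Xi_t\bigr),\qquad
O_t=(Y_t,\tilde X_t).
\]
Then $U_t=Y_t-g(\tilde X_t)$ is a function of $O_t$. With $\zeta=(X_1,W_{[1;m]})$, the
state $X_s$ is a function of $\zeta$ and $U_{[1;s-1]}$. Hence
\begin{equation}\label{chain}
\sum_{s=1}^mr_s\le I(\zeta;U_{[1;m]})
\le I(\zeta;Y_0)+\sum_{s=1}^mI(\zeta;O_s|Y_0,O_{[1;s-1]}).
\end{equation}
The first term on the right is at most $I(X_1;Z_0)=h(Q)-h(\nu)$.

Given $(\zeta,Y_0,O_{[1;s-1]})$, the density of $O_s$ at $(y,\tilde x)$ is
\[
p_Y(y)\,p_{Z|Y}\bigl(y-g(\tilde x)+g(X_s)\,\big|\,y\bigr)\,J(\tilde x).
\]
Let $\psi(\cdot|y)$ be the density of $X_s$ given $Y_{s-1}=y$. The $s$-th summand on the
right of \eqref{chain} is at most the mean relative entropy of the displayed density with
respect to $p_Y(y)\psi(\tilde x|Y_{s-1})$. This mean equals
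\begin{equation}\label{three}
\E\log J(\tilde X_s)-\E\log\psi(\tilde X_s|Y_{s-1})-h(Z_0|Y_0).
\end{equation}
We bound the three terms in turn.

First, $\|\tilde X_s-X_s\|\le\rho\|\Xi_s\|/\alpha$. So
$\E\|\tilde X_s-X_s\|^2\le N\sigma^2\alpha^{-4/3}$, and
\[
\E\log J(\tilde X_s)\le\int\log J\,dQ+c_g\sigma\sqrt N\alpha^{-2/3}.
\]

Second, $\psi(\cdot|y)$ is a mixture of translates of the noise density. The function
$\ln\psi(x|y)+\|x\|^2/(2\sigma^2)$ is therefore convex in $x$, which means that
\[
-\ln\psi(x+v|y)\le-\ln\psi(x|y)-v\cdot\nabla\ln\psi(x|y)+\frac{\|v\|^2}{2\sigma^2}.
\]
Moreover $\nabla\ln\psi(X_s|Y_{s-1})=-\E[W_{s-1}|X_s,Y_{s-1}]/\sigma^2$ has second moment
at most $N/\sigma^2$. By the Cauchy--Schwarz inequality,
\[
-\E\log\psi(\tilde X_s|Y_{s-1})\le
h(X_1|Y_0)+N(\log e)\bigl(\alpha^{-2/3}+\tfrac12\alpha^{-4/3}\bigr).
\]

Third, since $W_0$ is independent of $(Z_0,Y_0)$,
\[
h(X_1|Y_0)-h(Z_0|Y_0)=I(W_0;X_1,Y_0)=I(W_0;X_1)+I(W_0;Y_0|X_1).
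\]
Because $Y_0-X_1=\rho\Xi_0-W_0$, the last term is at most
\[
h(\rho\Xi_0-W_0)-h(\rho\Xi_0)=\tfrac N2\log(1+\alpha^{-2/3})
\le\tfrac N2(\log e)\,\alpha^{-2/3}.
\]

Add these estimates and use $\alpha\ge1$ and $2\log e<3$. This shows that \eqref{three} is
at most $\Lambda_0(Q)+(3N+c_g\sigma\sqrt N)\alpha^{-2/3}$. Divide \eqref{chain} by $m$,
let $m\to\infty$, and apply Lemma~\ref{lem:code}.
\end{proof}

\section{CONCLUSIONS}

For cascades satisfying (i)--(v), a channel that supports ergodic control must carry both
the average volume growth and the information that the next state holds about the noise.
This strengthens the splitting bound of \cite{split} for cascades, and
Example~\ref{ex:counter} shows that some structural hypothesis on the splitting is
necessary. It also extends the bound to noisy channels, to non-additive control, and to
dependent noise that is AMS ergodic jointly with the state. For plants satisfying (vi) and
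targets with finite mean, the resulting quantity is the exact threshold per plant on a
shared fixed-rate noiseless channel.

Two questions remain open. We have not determined the threshold for a single plant on a
noiseless channel, where Theorem~\ref{thm:conv} applies and Remark~\ref{rem:attained}
gives cases of equality. Also, the steering step in Lemma~\ref{lem:code} uses full
actuation and nondegenerate noise, and we do not know whether Theorem~\ref{thm:exact}
holds under a controllability assumption alone.

\end{document}
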